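\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cF}{{\mathcal F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}

\title[On the number of phases in concave penalized least squares]{On the number of phases in concave penalized least squares with applications to fracture mechanics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Least squares problems with a concave penalty are studied under proportional loading of the data. For the $\ell^\tau$ penalty this amounts to following the regularization path. We count the supports through which the global minimizers pass. For every $\tau\in(0,1)$, all $2^n$ supports can occur for an $n\times n$ matrix arbitrarily close to the identity, although such matrices allow at most $n+1$ when $\tau=0$ or $\tau=1$. For SCAD and MCP we obtain $2^{n-1}$ supports with a condition number bounded independently of $n$. For $\tau\in(0,1)$, exponential growth is then proved in two test problems of Ghilli and Kunisch. A cohesive crack in a square with $2N$ mesh intervals per side passes through $2^{\lfloor(2N-1)/3\rfloor}$ configurations, for a suitable nearly homogeneous material weakened by slits. For the unmodified five-point Laplacian on an $N\times N$ grid, with $N$ large, a suitable sign-changing load produces at least $2^{N/1300}$ supports.
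\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the dependence on the load of the global minimizers of a least squares functional with a concave penalty. The data are multiplied by an increasing factor, and we ask how many different supports the minimizers can have along the way. We call these supports the phases of the problem.

The question comes from the work of Ghilli and Kunisch \cite{GK}. They develop a monotone scheme for a class of penalties containing $\ell^\tau$, the smoothly clipped absolute deviation (SCAD) and the minimax concave penalty (MCP), and apply it to cohesive fracture. The evolution of the crack is defined there by minimizing the energy at each time, for a boundary datum proportional to time. No irreversibility condition is imposed, in contrast to models such as \cite{DZ}. Even so, their computations show an orderly passage from elastic deformation to prefracture and fracture. For a second test problem, based on the discrete Laplacian, they report that the solution gets sparser as the weight of the penalty grows. For the $\ell^\tau$ penalty both observations concern the same path, since raising the load is equivalent to lowering the weight.

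One may hope to turn these observations into a theorem saying that the supports are nested, or at least that there are few of them. The two ends of the $\ell^\tau$ scale encourage this hope. For $\tau=0$, the limit studied in \cite[Section 2.4]{GK}, a problem with $n$ unknowns has at most $n+1$ phases. For $\tau=1$ the same bound holds if the matrix is close to the identity.

We show that nothing of this kind is true in between. For each $\tau$ strictly between $0$ and $1$ there are matrices arbitrarily close to the identity for which every one of the $2^n$ possible supports is a phase. A variant of the construction gives $2^{n-1}$ phases for SCAD and MCP, with bounded condition number.

We then consider the two test problems, with the $\ell^\tau$ penalty and $\tau\in(0,1)$. In the two-dimensional fracture problem we keep the straight crack line and the affine boundary datum of \cite{GK} and choose only the material. It is nearly homogeneous apart from slits, which may be void or filled with a sufficiently soft material. The number of crack sets is exponential in the number of nodes on the crack line, so that some node opens and heals exponentially often while the load increases. In the Laplacian problem the operator is fixed and only the right hand side is at our disposal. We prove that the number of phases can still be exponential in the side length of the grid, at a rate independent of $\tau$. This is the hardest of our results: the functional is submodular, which rules out the coupling used in the other examples, and all interactions have to be routed through a planar grid. All our statements are about global minimizers, and the data are finely tuned. We make no claim about the stationary points which a particular algorithm selects.

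The closest earlier result is due to Mairal and Yu \cite{MY}. They prove that the Lasso path, which is the case $\tau=1$, can have $(3^n+1)/2$ linear pieces and no more; see \cite{GJM} for support vector machines and \cite{LS} for a polynomial bound under random perturbations. The matrix in \cite{MY} has columns of rapidly decreasing size. Continuity carries such an example over only to exponents close to $1$, depending on $n$, and it cannot produce examples near the identity. For $\tau\in(0,1)$ the path of global minimizers is known to be discontinuous \cite{YA}, but we are not aware of an exponential lower bound on its complexity for a fixed $\tau$. The path for $\tau=0$ is described in \cite{N,SIDB,ECS}.

Some of our tools come from elsewhere. Our first example is a chain of bistable springs with a common Maxwell force, a model studied in \cite{PT}. A separable functional plus a rank one term was used in \cite{CGWY} to prove that $\ell^\tau$ minimization is NP-hard. The idea of storing each binary digit in two variables which move in opposite directions goes back to Carstensen's example for parametric minimum cuts \cite{C}, where the network and its capacities can be chosen freely.

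Section \ref{sec:general} treats general matrices. We fix the setting in subsection \ref{sub:ass}, collect the cases with few phases in subsection \ref{sub:few}, and give the examples for the power law and for SCAD and MCP in subsections \ref{sub:power} and \ref{sub:scad}. Section \ref{sec:appl} is devoted to the test problems, with fracture in subsection \ref{sub:frac} and the Laplacian in subsection \ref{sub:lap}. Section \ref{sec:concl} lists what remains open.

\section{Phases and well-conditioned examples}\label{sec:general}

\subsection{Assumptions}\label{sub:ass}
For $t>0$ we study
\begin{equation}\label{eq:Jt}
\min_{x\in\R^n}J_t(x)=\frac12|Ax-tb|_2^2+\sum_{i=1}^r\phi((\Lambda x)_i),
\end{equation}
where $\Lambda\in\R^{r\times n}$ has rank $r$ and $\Ker A\cap\Ker\Lambda=\{0\}$. Except in subsection \ref{sub:scad}, the penalty is the power law $\phi(s)=\lambda|s|^\tau$ with $\lambda>0$, and $\tau\in(0,1)$ unless stated otherwise. Then $J_t$ is coercive and has a minimizer \cite[Lemma 2.1, Theorem 2.2]{GK}. Minimizers are always understood to be global.

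A set $S\subset\{1,\dots,r\}$ is a \emph{phase} of \eqref{eq:Jt} if, for some $t>0$, every minimizer $x$ of $J_t$ satisfies $\supp\Lambda x=S$. Thus supports which appear only through ties are not counted.

For the power law, $J_t(tx)=t^2\big(\frac12|Ax-b|_2^2+\lambda t^{\tau-2}|\Lambda x|_\tau^\tau\big)$. The phases are therefore also those of the regularization path
\begin{equation}\label{eq:Jl}
\min_{x\in\R^n}J^\lambda(x)=\frac12|Ax-b|_2^2+\lambda|\Lambda x|_\tau^\tau,\qquad\lambda>0.
\end{equation}
This includes $\tau=1$, and also $\tau=0$, where the penalty counts the nonzero entries.

We shall often use the following known gap estimate, see \cite{CXY}.

\begin{lem}\label{lem:gap}
Let $\tau\in(0,1)$. At a minimizer $x$ of \eqref{eq:Jt}, the nonzero entries of $\Lambda x$ are bounded away from zero by a constant depending only on $\tau$, $\Lambda$, an upper bound for $\|A\|$ and a positive lower bound for $\lambda$. If $\Lambda=I$, the constant does not depend on $n$.
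\end{lem}

\begin{proof}
Let $(\Lambda x)_i\neq0$ and fix $d$ such that $\Lambda d$ is the $i$-th unit vector. The second derivative of $J_t$ at $x$ in the direction $d$ is nonnegative, that is, $|Ad|_2^2\geq\lambda\tau(1-\tau)|(\Lambda x)_i|^{\tau-2}$.
\end{proof}

In particular, an entry which tends to zero along a sequence of minimizers, for problems with uniform bounds, vanishes eventually. Together with coercivity this shows that each phase persists on an open interval of loads.

\subsection{Cases with few phases}\label{sub:few}
The next proposition serves for comparison. Its three parts are standard, see \cite{N,SIDB}, \cite{EHJT} and \cite{T} respectively. We write $\|\cdot\|_\infty$ for the maximal absolute row sum of a matrix.

\begin{proposition}\label{prop:few}
Problem \eqref{eq:Jl} has at most $r+1$ phases in each of the following cases:
\begin{itemize}
\item[(i)] $\tau=0$;
\item[(ii)] $\tau=1$, $\Lambda=I$ and $\|A^*A-I\|_\infty<\frac12$;
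\item[(iii)] $\tau\in(0,1]$, $\Lambda$ consists of rows of the identity, the off-diagonal entries of $A^*A$ are nonpositive, and $A^*b\geq0$.
\end{itemize}
In cases (ii) and (iii) the phases are nested.
\end{proposition}

\begin{proof}
(i) A phase $S$ is the only support attaining the least residual among those of cardinality $|S|$. Hence different phases have different cardinalities.

(ii) The minimizer is unique, and it is continuous and piecewise affine in $\lambda$. On a piece with support $S$ and sign vector $s$ its derivative is $-((A^*A)_{SS})^{-1}s$. By the Neumann series this differs from $-s$ by less than $1$ in each entry. So every $|x_i|$ is nonincreasing in $\lambda$.

(iii) Taking absolute values entrywise does not increase $J^\lambda$. It thus suffices to compare minimizers $x,x'\geq0$ for weights $\lambda<\lambda'$. Submodularity of the quadratic part gives
\[
J^\lambda(x\vee x')+J^{\lambda'}(x\wedge x')\leq J^\lambda(x)+J^{\lambda'}(x')-(\lambda'-\lambda)\big(|\Lambda x'|_\tau^\tau-|\Lambda(x\wedge x')|_\tau^\tau\big).
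\]
By minimality the last bracket vanishes, which means $\Lambda x'\leq\Lambda x$.
\end{proof}

\subsection{The power law}\label{sub:power}
For $k>0$, the strictly convex function $s\mapsto ks/2+\lambda s^{\tau-1}$ on $(0,\infty)$ has the minimizer $\xi(k)=(2\lambda(1-\tau)/k)^{1/(2-\tau)}$. Let $\sigma(k)$ be its minimal value. Then
\begin{equation}\label{eq:wells}
\frac k2s^2-\sigma(k)s+\lambda|s|^\tau\geq0\quad\text{on }\R,\quad\text{with equality exactly for }s\in\{0,\xi(k)\}.
\end{equation}
Moreover,
\[
\gamma(k):=\sigma(k)\xi(k)=\lambda(2-\tau)\xi(k)^\tau
\]
is continuous and strictly decreasing in $k$. The second well in \eqref{eq:wells} exists because $\tau<1$, and $\gamma$ is nonconstant because $\tau>0$.

We call $k_1,\dots,k_n>0$ \emph{separated} if the $2^n$ subset sums of $\gamma(k_1),\dots,\gamma(k_n)$ are distinct. Every open interval of $(0,\infty)$ contains separated numbers, since the $\gamma(k_i)$ can be chosen rationally independent.

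\begin{lem}\label{lem:counter}
Let $k_1,\dots,k_n$ be separated, $\rho>0$ and $S\subset\{1,\dots,n\}$. For $T=\rho^{-1}+\sum_{i\in S}\gamma(k_i)$, the functional
\begin{equation}\label{eq:counter}
\sum_{i=1}^n\Big(\frac{k_i}2y_i^2+\lambda|y_i|^\tau\Big)+\frac\rho2\Big(\sum_{i=1}^n\sigma(k_i)y_i-T\Big)^2
\end{equation}
has a unique minimizer, and its support is $S$.
\end{lem}

\begin{proof}
Up to an additive constant, \eqref{eq:counter} equals
\[
\sum_{i=1}^n\Big(\frac{k_i}2y_i^2-\sigma(k_i)y_i+\lambda|y_i|^\tau\Big)+\frac\rho2\Big(\sum_{i=1}^n\sigma(k_i)y_i-\sum_{i\in S}\gamma(k_i)\Big)^2.
\]
By \eqref{eq:wells} this is nonnegative. It vanishes if and only if $y_i\in\{0,\xi(k_i)\}$ for all $i$ and the sums of the $\gamma(k_i)$ over $\supp y$ and over $S$ agree. By separation, the latter means $\supp y=S$.
\end{proof}

This gives the largest possible number of phases.

\begin{theorem}\label{thm:power}
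Let $\tau\in(0,1)$, $\lambda,\delta>0$, $n\geq1$ and $\Lambda=I$. There are a symmetric positive definite $A\in\R^{n\times n}$ with $\|A^*A-I\|_\infty<\delta$ and a vector $b$ with $A^*b>0$ such that every subset of $\{1,\dots,n\}$ is a phase of \eqref{eq:Jt}.
\end{theorem}

\begin{proof}
Take separated $k_i$ close to $1$ and $\rho>0$ small. Put $f=(\sigma(k_i))_i$, $A=(\diag(k_i)+\rho ff^*)^{1/2}$ and $b=\rho A^{-1}f$. Then $J_t$ differs by a constant from \eqref{eq:counter} with $T=t$.
\end{proof}

\begin{remark}
For $\delta\leq\frac12$ the same data have at most $n+1$ phases for $\tau=0$ and for $\tau=1$, by Proposition \ref{prop:few}. If closeness to the identity is not required, one can take $\gamma(k_i)=2^{i-1}$. At the equally spaced loads $t=\rho^{-1}+m$, $0\leq m<2^n$, the support is then the binary expansion of $m$. In this case the number of nonzero entries also oscillates exponentially often.
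\end{remark}

\subsection{SCAD and MCP}\label{sub:scad}
These penalties, defined in \cite[Section 2.1]{GK}, are even, vanish at zero, are concave on $[0,\infty)$, and are equal to a constant $\phi_\infty>0$ beyond some $s_0>0$. In addition there is $\mu>0$ such that $\phi(s)+\mu s^2/2$ is convex on $\R$ and affine, with slope $m>0$, on an open interval $I_0\subset(0,\infty)$. Here $I_0$ is the interval on which $\phi$ is a nondegenerate quadratic, and $\mu=-\phi''$ there.

For small $k$ the analogue of $\gamma(k)$ is the constant $2\phi_\infty$, so Lemma \ref{lem:counter} does not carry over. One further unknown repairs this.

\begin{theorem}\label{thm:scad}
Let $\phi$ be SCAD or MCP, $n\geq2$ and $\Lambda=I$. There are $A$ of rank $n$ and $b$ such that \eqref{eq:Jt} has at least $2^{n-1}$ phases, and the condition number of $A$ is bounded by a constant depending only on $\phi$.
\end{theorem}

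\begin{proof}
Fix $k>0$ so small that $\xi=\sqrt{2\phi_\infty/k}>s_0$ and $\sigma=k\xi<\phi_\infty/s_0$. The function $e(s)=ks^2/2-\sigma s+\phi(s)$ equals $k(s-\xi)^2/2$ for $s\geq s_0$. It is positive for $s<0$ and, by concavity of $\phi$, on $(0,s_0]$. So $e\geq0$, with zeros $0$ and $\xi$. For a suitable constant $m_0$, the function $\chi(s)=\phi(s)+\mu s^2/2-ms-m_0$ is nonnegative and vanishes on $I_0$.

Choose $\alpha$ with $\alpha-m/\mu\in I_0$. Choose a small $c\in\R^{n-1}$ such that the numbers $f_i=\sigma+mc_i$ are positive and have distinct subset sums, and a small $\rho>0$. For $x=(y_0,y)\in\R\times\R^{n-1}$ define $A$ and $b$ by
\[
|Ax-tb|_2^2=k|y|_2^2+\mu y_0^2+\mu\big(y_0-(c,y)-\alpha t\big)^2+\rho\big((f,y)-t/\rho\big)^2.
\]
As $c,\rho\to0$, the matrix $A^*A$ tends to $\diag(2\mu,k,\dots,k)$. This gives the bound on the condition number.

Let $S\subset\{1,\dots,n-1\}$, $G=\xi\sum_{i\in S}f_i$ and $t=1+\rho G$. Completing squares, we find that up to a constant
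\[
J_t(x)=\sum_{i=1}^{n-1}e(y_i)+\chi(y_0)+\frac\mu2\Big(y_0-(c,y)-\alpha t+\frac m\mu\Big)^2+\frac\rho2\big((f,y)-G\big)^2.
\]
All terms are nonnegative. They can vanish simultaneously only for $y=\xi\mathbf 1_S$ and $y_0=(c,y)+\alpha t-m/\mu$. If $c$ and $\rho$ are small enough, this $y_0$ lies in $I_0$ for every $S$, and they do vanish. Hence $\{0\}\cup S$ is a phase.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Quasi-static evolution of a cohesive crack}\label{sub:frac}
We use the two-dimensional model of \cite[Section 3.1.2]{GK}, with the boundary condition imposed exactly instead of by penalization. The unit square carries a grid of mesh size $1/(2N)$, with nodes labelled $(i,m)$, $0\leq i,m\leq2N$. Each node $(N,m)$ of the crack line is split into a left lip $p_m$ and a right lip $q_m$, so that the two halves of the square become separate grids. For an edge $e$ of either grid, let $\nabla_eu$ be the difference of $u$ along $e$ and $a_e\geq0$ the material coefficient. At time $t$ the displacement minimizes
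\begin{equation}\label{eq:frac}
\frac12\sum_ea_e^2|\nabla_eu|^2+\lambda\sum_{m=1}^{2N-1}|v_m|^\tau,\qquad v_m=u(q_m)-u(p_m),
\end{equation}
subject to $u=tg$ on the boundary of the square. We take $g(x_1,x_2)=2x_1-\frac12$, which is the first datum in \cite{GK}. This is a problem of the form \eqref{eq:Jt}, and its phases are the crack sets $\{m:v_m\neq0\}$.

\begin{theorem}\label{thm:frac}
Let $\tau,\delta\in(0,1)$, $\lambda>0$, $N\geq2$ and $n=\lfloor(2N-1)/3\rfloor$. There are a set $Z$ of at most $28N$ edges and coefficients $a_e\in[1-\delta,1+\delta]$, $e\notin Z$, with the following property. If the coefficients on $Z$ are zero or sufficiently small, then each of the $2^n$ subsets of $\{1,4,\dots,3n-2\}$ is a phase of \eqref{eq:frac}.
\end{theorem}

\begin{proof}
Write $o_m=(N-1,m)$. We define a subgraph $\Sigma$. Its \emph{main path} goes up from the boundary node $o_0$ to $o_{3n}$ and then left to the boundary node $(0,3n)$. For $j=1,\dots,n$ and $m=3j-2$, it also contains the \emph{branch} formed by the three edges
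\[
o_mp_m,\qquad q_mq_{m+1},\qquad p_{m+1}o_{m+1},
\]
and the two edges $p_{m+1}p_{m+2}$ and $q_{m+1}q_{m+2}$. Let $Z$ consist of the edges not in $\Sigma$ which meet a node of $\Sigma$ or one of $q_1,\dots,q_{2N-1}$. There are at most $7N$ such nodes.

Choose separated $k_1,\dots,k_n$ close to $\frac14$ and put
\[
\theta_j=\frac{\sigma(k_j)}{4\sigma(1/4)},\qquad\alpha_j=\frac{k_j}{\theta_j},\qquad\beta_j=\frac{k_j}{1-\theta_j}.
\]
Set $a_e^2=\alpha_j$ on $o_{3j-2}o_{3j-1}$, $a_e^2=3\beta_j$ on the $j$-th branch, and $a_e=1$ on the other edges outside $Z$. All these values tend to $1$ as the $k_j$ tend to $\frac14$.

First let $a_e=0$ on $Z$. Every node is joined to the boundary through edges outside $Z$ and pairs of opposite lips, so the kernel condition of subsection \ref{sub:ass} holds. We minimize \eqref{eq:frac} for fixed jumps $v$. The edges outside $\Sigma$ contribute a constant. Put $y_j=v_{3j-2}-v_{3j-1}$ and $d_j=u(o_{3j-1})-u(o_{3j-2})$. The differences along the $j$-th branch add up to $d_j-y_j$. Hence the branch and the edge $o_{3j-2}o_{3j-1}$ contribute
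\[
\frac{\alpha_j}2d_j^2+\frac{\beta_j}2(d_j-y_j)^2=\frac{\alpha_j+\beta_j}2(d_j-\theta_jy_j)^2+\frac{k_j}2y_j^2.
\]
The differences along the main path add up to $-t(N-1)/N$. Minimizing over them and over $u(p_{3j})$ leaves, up to a constant,
\[
\sum_{j=1}^n\Big(\frac{k_j}2y_j^2+\frac14(v_{3j-1}-v_{3j})^2\Big)+\frac{\rho'}2\Big(\sum_{j=1}^n\theta_jy_j+\frac{N-1}Nt\Big)^2+\lambda\sum_m|v_m|^\tau,
\]
with $\rho'>0$ independent of $t$. By subadditivity of $|\cdot|^\tau$,
\[
\frac14\sum_j(v_{3j-1}-v_{3j})^2+\lambda\sum_m|v_m|^\tau\geq\lambda\sum_j|y_j|^\tau,
\]
and equality holds exactly when $v_{3j-2}=y_j$ for all $j$ and all other jumps vanish. After replacing $y$ by $-y$, we are left with \eqref{eq:counter}, where $T$ is a positive multiple of $t$. Lemma \ref{lem:counter} gives the assertion.

Now fix one of the $2^n$ times just found, and let nonnegative coefficients on $Z$ tend to zero. The energies dominate the coercive energy considered above and converge to it locally uniformly. Their minimizers are thus bounded, with cluster points that minimize the limit. By Lemma \ref{lem:gap} they eventually have the same crack set.
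\end{proof}

\begin{remark}
The asymmetry of the material is essential. If the coefficients are positive and symmetric about the crack line, the odd part of $u$ solves a problem covered by Proposition \ref{prop:few}(iii). The crack sets are then nested and there are at most $2N$ phases. In Theorem \ref{thm:frac}, on the other hand, some node changes between open and closed at least $(2^n-1)/n$ times.
\end{remark}

\subsection{M-matrix example}\label{sub:lap}
Let $L$ be the five-point Laplacian on a square of $N\times N$ nodes of $\mathbb Z^2$, that is, $(Lh)_p=4h_p-\sum_{q\sim p}h_q$ with $h=0$ outside the square. After a rescaling of $f$ and $\lambda$, the problem in \cite[Section 3.2.1]{GK} reads
\begin{equation}\label{eq:lap}
\min_x\ \frac12(Lx,x)-(f,x)+\lambda|x|_\tau^\tau,\qquad\lambda>0.
\end{equation}
For $f\geq0$ it has at most $N^2+1$ phases, by Proposition \ref{prop:few}(iii). Theorem \ref{thm:power} shows that the sign condition on the matrix cannot be dropped from that statement. We now show the same for the sign condition on the load.

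\begin{theorem}\label{thm:lap}
For every $\tau\in(0,1)$ there is $N_0$ such that, for all $N\geq N_0$, there exists $f\in\R^{N^2}$ for which \eqref{eq:lap} has at least $2^{N/1300}$ phases.
\end{theorem}

The idea is to draw a circuit with the load. At nodes where the solution is very large the penalty is almost flat, so these nodes act as linear conductors. Nodes where the solution vanishes screen the conductors from each other. We connect bistable cells in this way and obtain a binary counter driven by $\lambda$.

\subsubsection{The network}
Put $R=100$, $D=2R+2$ and $n=\lfloor N/1220\rfloor$. For $j=1,\dots,n$ let
\[
r_j=3Dn+4(n-j),\qquad s_j=D(n-j+1),\qquad c_j=(1,s_j).
\]
\emph{Arch} $j$ is the lattice path made of the three segments
\[
(1-r_j,0)\to(1-r_j,s_j)\to(1+r_j,s_j)\to(1+r_j,0).
\]
\emph{Cell} $j$ consists of the \emph{pad} $\{p:|p-c_j|_\infty\leq R\}$ and of the left and right \emph{ports} $c_j\mp(R+1,0)$. The two nodes $c_j\pm(0,1)$ are its \emph{switches}. Arch $-j$ and cell $-j$ are the images of arch $j$ and cell $j$ under $p\mapsto-p$. The \emph{left bus} is the segment from $(-1-r_1,0)$ to $(1-r_n,0)$, and the \emph{right bus} is its image.

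The \emph{network} is the union of the arches, cells and buses. It lies in $\{|p|_\infty<610n\}$, so we may assume that the square contains it. Its nodes other than the switches form the set $\cF$ of \emph{free} nodes. The nodes of the square outside the network are called \emph{walls}.

The arches in each half plane are nested, and different arches and cells are neither intersecting nor adjacent. Removing the cells therefore leaves two trees, $\mathcal T$ on the left and $-\mathcal T$ on the right. The tree $\mathcal T$ consists of the left bus and of one tooth for each cell $i\in\{\pm1,\dots,\pm n\}$. This tooth starts at a node $o_i$ of the bus and ends at a neighbour $t_i$ of the left port of cell $i$. From left to right, the nodes $o_i$ follow each other at distance $2$ in the order
\begin{equation}\label{eq:order}
-1,\ 1,\ -2,\ 2,\ \dots,\ -n,\ n.
\end{equation}
For $i=\pm j$, the path from $o_i$ to the port has $\ell_j=r_j+s_j-R-1$ edges. Note that
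\begin{equation}\label{eq:ell}
\ell_j-\ell_{j+1}=D+4,\qquad\ell_n\geq3Dn,\qquad\ell_1\leq\tfrac32\ell_n.
\end{equation}
We put $\eta=9^{-\ell_n}$. From now on $n$ is large, and the constants in $O(\cdot)$ depend at most on $\tau$.

\subsubsection{Reduction to the switches}
We first study the problem without penalty on the free nodes. For $w$ supported on the switches, and with $x=w+h$, it is the minimization of
\[
E_\lambda(h)=\frac12(Lh,h)+\lambda\sum_{p\notin\cF}|w_p+h_p|^\tau.
\]

\begin{lem}\label{lem:walls}
If $|w|_\infty\leq3$ and $\lambda\geq\frac78$, then every minimizer $h$ of $E_\lambda$ satisfies $|h|_\infty\leq3$ and vanishes on the walls.
\end{lem}

\begin{proof}
Let $\bar h$ be the truncation of $h$ to $[-3,3]$. Then $|w_p+\bar h_p|\leq|w_p+h_p|$ for all $p$, and
\[
(Lh,h)\geq(L\bar h,\bar h)+(L(h-\bar h),h-\bar h).
\]
Hence $h=\bar h$.

Let $h'$ agree with $h$ on the switches, vanish on the walls and be harmonic on $\cF$. Let $\delta$ be the maximum of $|h'|$ over the ports. By the maximum principle, $|h'|\leq\delta$ on the two trees. On the pad with centre $c$, the same principle gives
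\[
|h'_p|\leq\delta+\frac3R\big(R+1-e\cdot(p-c)\big)
\]
for each of the four lattice unit vectors $e$. So $|h'|\leq\delta+3/R$ on the outer layer of the pad. A port has two neighbours in the network, one in that layer and one in a tree. Thus $4\delta\leq2\delta+3/R$. It follows that $|h'|\leq9/(2R)$ at every neighbour of a wall, and that $|(Lh')_p|\leq18/R<\frac14$ on the walls.

With $d=h-h'$ we have
\[
E_\lambda(h)-E_\lambda(h')=\frac12(Ld,d)+\sum_{p\text{ wall}}\big((Lh')_ph_p+\lambda|h_p|^\tau\big).
\]
Each term of the sum is nonnegative, because $|h_p|\leq3|h_p|^\tau$. Minimality forces $d=0$.
\end{proof}

Let $Q$ be the matrix, indexed by the switches, for which $(Qy,y)$ is the minimum of $(Lh,h)$ over all $h$ equal to $y$ on the switches and to zero on the walls. By Lemma \ref{lem:walls}, if $h$ minimizes $E_\lambda$, then the values $y$ of $w+h$ on the switches satisfy $|y|_\infty\leq6$ and minimize
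\begin{equation}\label{eq:Phi}
\Phi_\lambda(y)=\frac12(Qy,y)-(Qw,y)+\lambda|y|_\tau^\tau.
\end{equation}
To compute $Q$ we eliminate the trees. Let $L_{\mathcal T}$ be the principal submatrix of $L$ on $\mathcal T$, and put $\Gamma_{ii'}=L_{\mathcal T}^{-1}(t_i,t_{i'})$ and $\kappa=2-\sqrt3$.

\begin{lem}\label{lem:tree}
All entries of $\Gamma-\kappa I$ are $O(\eta)$. There are positive numbers $U_i,V_i$ such that $\Gamma_{ii'}=U_iV_{i'}$ whenever $i$ precedes $i'$ in \eqref{eq:order}. For positive $j$ they satisfy, wherever the indices are defined,
\begin{gather}
U_{-j}\leq\frac{U_j}9,\qquad V_j\leq\frac{V_{-j}}9,\qquad U_j\leq\frac{U_{j+1}}{81},\qquad V_{-j}\leq\frac{V_{-j-1}}9,\label{eq:UV}\\
64^{-\ell_n}\leq U_jV_{-j}=O(\eta).\label{eq:UV2}
\end{gather}
\end{lem}

\begin{proof}
Let $\pi_0=0$, $\pi_1=1$ and $\pi_{m+1}=4\pi_m-\pi_{m-1}$. For $m\geq1$ we have $\pi_{m+1}/\pi_m\in[3,4]$ and $\kappa\pi_m-\pi_{m-1}=\kappa^m$. Eliminating the teeth from $L_{\mathcal T}$ leaves a tridiagonal matrix $B$ on the bus. Its off-diagonal entries are $-1$. Its diagonal entries are $4$ or $4-\pi_{\ell_j-1}/\pi_{\ell_j}$, and so lie in $[\frac{11}3,4]$. For $i=\pm j$ and $i'=\pm l$, block inversion gives
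\[
\Gamma_{ii'}=\delta_{ii'}\frac{\pi_{\ell_j-1}}{\pi_{\ell_j}}+\frac{B^{-1}(o_i,o_{i'})}{\pi_{\ell_j}\pi_{\ell_l}}.
\]
Since $\|B^{-1}\|\leq1$, $\pi_m\geq3^{m-1}$ and $\kappa<\frac13$, the first assertion follows.

If $o$ is equal to $o'$ or to its left, then $B^{-1}(o,o')=u(o)v(o')$. Here $u$ and $v$ are the positive solutions of the three-term recurrence of $B$ started at the left and at the right end, suitably normalized. By induction from the respective end, each step to the right multiplies $u$, and divides $v$, by a factor in $[3,4]$. Also $u(o)v(o)=B^{-1}(o,o)\in[\frac14,1]$.

Put $U_{\pm j}=u(o_{\pm j})/\pi_{\ell_j}$ and $V_{\pm j}=v(o_{\pm j})/\pi_{\ell_j}$. The first three inequalities in \eqref{eq:UV} follow from \eqref{eq:order} and $\ell_{j+1}<\ell_j$. For the last one, \eqref{eq:ell} gives $V_{-j-1}/V_{-j}\geq4^{-4}3^{D+4}\geq9$. Finally, $\frac14\leq\pi_{\ell_j}^2U_jV_{-j}\leq16$. Together with $3^{m-1}\leq\pi_m\leq4^{m-1}$ and \eqref{eq:ell}, this yields \eqref{eq:UV2}.
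\end{proof}

Let $L_0$ be the principal submatrix of $L$ on one cell, with $\kappa$ subtracted from the diagonal at both ports. It is a positive definite M-matrix which does not depend on $n$. By the reflection symmetries of the cell, its Schur complement on the two switches has the form
\[
Q_0=\begin{pmatrix}k&-k'\\-k'&k\end{pmatrix},
\]
and the $L_0$-minimal extension of switch values $y=(y',y'')$ equals $\omega\bar y$ at both ports, where $\bar y=y'+y''$. The cell without its switches is connected, so $\omega>0$ and $k'>0$. Positive definiteness gives $k>k'$. The two edges which join the switches through the centre give $k\geq\frac12$.

We write $y_i\in\R^2$ for the switch values in cell $i$, and set
\[
K_{ii'}=\Gamma_{ii'}+\Gamma_{-i,-i'}-2\kappa\delta_{ii'}.
\]

\begin{lem}\label{lem:Q}
We have
\[
(Qy,y)=\sum_i(Q_0y_i,y_i)-\omega^2\sum_{i,i'}K_{ii'}\bar y_i\bar y_{i'}+O(n^2\eta^2)|y|_2^2.
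\]
In particular $\|Q-\bigoplus_iQ_0\|=O(n\eta)$.
\end{lem}

\begin{proof}
After both trees are eliminated, the matrix on the cells is $M_0+M_1$, where $M_0=\bigoplus_iL_0$. The matrix $M_1$ has the entries $\kappa\delta_{ii'}-\Gamma_{ii'}$ between left ports, $\kappa\delta_{ii'}-\Gamma_{-i,-i'}$ between right ports, and zeros elsewhere. By Lemma \ref{lem:tree}, $\|M_1\|=O(n\eta)$.

Let $h^0$ be the $M_0$-minimal extension of $y$. If $d$ vanishes on the switches, the value of the quadratic form at $h^0+d$ is
\[
((M_0+M_1)h^0,h^0)+2(M_1h^0,d)+((M_0+M_1)d,d).
\]
The first term gives the two sums in the statement. The minimum over $d$ of the other two is $O(\|M_1\|^2)|y|_2^2$, because the blocks of $M_0$ are fixed and positive definite.
\end{proof}

\subsubsection{A single cell}
Let $\sigma$ be the number $\sigma(k)$ from subsection \ref{sub:power} for the weight $\lambda=1$. By its definition $\sigma\leq k/2+1$, and hence $\sigma/k\leq\frac52$. We load the two switches of a cell in opposite directions and consider
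\[
e_\lambda(y)=\frac12(Q_0y,y)-\sigma(y'-y'')+\lambda|y|_\tau^\tau.
\]

\begin{lem}\label{lem:cell}
There are a compact interval $\mathcal I\subset(\frac78,1)$ with nonempty interior, a continuous strictly decreasing function $\lambda\mapsto\xi_\lambda\in(0,\frac52]$ on $\mathcal I$, and $c>0$, all depending only on $\tau$, with the following property. For $\lambda\in\mathcal I$ the minimizers of $e_\lambda$ are $y^+=(\xi_\lambda,0)$ and $y^-=(0,-\xi_\lambda)$, and
\begin{equation}\label{eq:growth}
e_\lambda(y)-\min e_\lambda\geq c\min_\pm|y-y^\pm|_2^2\qquad\text{for }|y|_\infty\leq6.
\end{equation}
\end{lem}

\begin{proof}
Put $\psi_\lambda(s)=ks^2/2-\sigma s+\lambda|s|^\tau$. Then
\[
e_\lambda(s,-s')=\psi_\lambda(s)+\psi_\lambda(s')+k'ss'.
\]
If $ss'>0$, this exceeds $\psi_\lambda(s)+\psi_\lambda(s')$. If $ss'<0$, it exceeds $\psi_\lambda(s+s')$, since $k'<k$. By \eqref{eq:wells}, the minimizers of $e_1$ are therefore $(0,0)$, $(\xi,0)$ and $(0,-\xi)$, where $\xi=\xi(k)$.

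Let $\lambda<1$ be close to $1$. The minimizers of $e_\lambda$ are near these three points, so by Lemma \ref{lem:gap} they have at most one nonzero entry. They are not zero, because $\psi_\lambda(\xi)<0$. Since $\psi_1''(\xi)=k(1-\tau/2)>0$, the function $\psi_\lambda$ has a unique critical point $\xi_\lambda$ near $\xi$. It satisfies $\xi_\lambda\leq\sigma/k$ and
\[
\frac{d\xi_\lambda}{d\lambda}=-\frac{\tau\xi_\lambda^{\tau-1}}{\psi_\lambda''(\xi_\lambda)}<0.
\]
This identifies the minimizers. Let $\mathcal I$ be a compact interval of such $\lambda$. Near $y^+$, inequality \eqref{eq:growth} holds uniformly in $\lambda\in\mathcal I$, because $\psi_\lambda''(\xi_\lambda)>0$ and $|y''|^\tau$ dominates every multiple of $|y''|$. The same applies near $y^-$. Elsewhere it follows by compactness.
\end{proof}

\subsubsection{The counter}
The state of the network is a sign vector $z=(z_i)_{i=\pm1,\dots,\pm n}$. For $j=1,\dots,n$ put $\mu_j=U_j-U_{-j}$ and $\nu_j=V_{-j}-V_j$, which are positive by \eqref{eq:UV}. Define
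\[
H_\theta(z)=-\frac12\sum_{i,i'}K_{ii'}z_iz_{i'}-\theta\sum_{j=1}^n\mu_j(z_j-z_{-j}).
\]
For $\beta\in\{\pm1\}^n$, let $z^\beta$ be the state with $z^\beta_{\pm j}=\pm\beta_j$, and let $\theta_\beta=\sum_j\nu_j\beta_j$.

\begin{lem}\label{lem:ising}
If $\theta=\theta_\beta$ and $z\neq z^\beta$, then $H_\theta(z)\geq\min H_\theta+64^{-\ell_n}$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:tree}, $K_{j,-j}=2U_{-j}V_j$, and for $1\leq j<l$
\[
K_{j,l}=K_{-j,-l}=U_jV_l+U_{-j}V_{-l},\qquad K_{j,-l}=K_{-j,l}=U_jV_{-l}+U_{-j}V_l.
\]
In particular $K_{j,-l}-K_{j,l}=\mu_j\nu_l$.

Let $j$ be the largest index with $(z_j,z_{-j})\neq(\beta_j,-\beta_j)$. The coefficient of $z_j$ in $-H_\theta$ is
\[
F_j=\theta\mu_j+\sum_{i\neq j}K_{ji}z_i=\mu_j\sum_{l\leq j}\nu_l\beta_l+K_{j,-j}z_{-j}+\sum_{|i|<j}K_{ji}z_i.
\]
Using \eqref{eq:UV}, we obtain
\begin{align*}
\beta_jF_j&\geq\mu_j\Big(\nu_j-\sum_{l<j}\nu_l\Big)-2U_{-j}V_j-(V_j+V_{-j})\sum_{l<j}(U_l+U_{-l})\\
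&\geq U_jV_{-j}\Big[\frac89\Big(\frac89-\frac18\Big)-\frac2{81}-\Big(\frac{10}9\Big)^2\frac1{80}\Big]\geq\frac12U_jV_{-j}.
\end{align*}
In the same way, the coefficient $F_{-j}$ of $z_{-j}$ satisfies $-\beta_jF_{-j}\geq\frac12U_jV_{-j}$. At least one of $z_j,z_{-j}$ differs from its value in $z^\beta$. Reversing it lowers $H_\theta$ by at least $U_jV_{-j}$, and \eqref{eq:UV2} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lap}]
\emph{Choice of the data.} Fix $\lambda_*$ in the interior of $\mathcal I$. Put $\theta_*=\sum_j\nu_j$ and
\[
\zeta_{\pm j}=\pm\omega^2\xi_{\lambda_*}\theta_*\mu_j,\qquad\theta(\lambda)=\theta_*\xi_{\lambda_*}/\xi_\lambda.
\]
By \eqref{eq:UV} and \eqref{eq:UV2}, $\zeta_i=O(U_nV_{-n})=O(\eta)$. Define $w$ on the switches by
\[
(Qw)_i=\sigma(1,-1)+\zeta_i(1,1).
\]
Lemma \ref{lem:Q} gives $|w|_\infty\leq\sigma/(k+k')+O(n^{3/2}\eta)\leq3$. So Lemma \ref{lem:walls} applies for $\lambda\in\mathcal I$.

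Suppose that $\beta_j=1$ for $j>n-n_0$. Then $|\theta_\beta/\theta_*-1|\leq3\cdot9^{-n_0}$ by \eqref{eq:UV}. The range of $\theta(\lambda)/\theta_*$ on $\mathcal I$ is a neighbourhood of $1$ depending only on $\tau$. We can therefore fix $n_0=n_0(\tau)$ such that, for each of these $2^{n-n_0}$ vectors $\beta$, there is $\lambda_\beta\in\mathcal I$ with $\theta(\lambda_\beta)=\theta_\beta$.

\emph{The minimizers of $E_\lambda$.} Let $\lambda=\lambda_\beta$, and write \eqref{eq:Phi} as $\Phi_\lambda(y)=\sum_ie_\lambda(y_i)+P(y)$. By Lemma \ref{lem:Q}, the Euclidean Lipschitz constant of $P$ on $\{|y|_\infty\leq6\}$ is $O(n^{3/2}\eta)$. For a state $z$, let $y^z$ be the vector equal to $y^\pm$ in cell $i$ when $z_i=\pm1$. The same lemma gives
\begin{equation}\label{eq:PH}
P(y^z)=\omega^2\xi_\lambda^2H_{\theta_\beta}(z)+O(n^3\eta^2).
\end{equation}
Let $h$ minimize $E_\lambda$, let $y$ be the switch values of $w+h$, and choose $z$ with $y^z$ nearest to $y$. Since $y$ minimizes $\Phi_\lambda$, inequality \eqref{eq:growth} yields, for every state $z'$,
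\[
c|y-y^z|_2^2+P(y)\leq P(y^{z'}).
\]
Taking $z'=z$ shows that $|y-y^z|_2=O(n^{3/2}\eta)$. Consequently $P(y^z)\leq P(y^{z'})+O(n^3\eta^2)$ for every $z'$, and by \eqref{eq:PH}
\[
H_{\theta_\beta}(z)\leq\min H_{\theta_\beta}+O(n^381^{-\ell_n}).
\]
For large $n$ the error is less than $64^{-\ell_n}$, so $z=z^\beta$ by Lemma \ref{lem:ising}. Lemma \ref{lem:gap}, applied to $\Phi_\lambda$, now shows that $y$ has the same support $S_\beta$ as $y^{z^\beta}$. The sets $S_\beta$ are distinct.

\emph{Restoring the penalty on the free nodes.} For $M>0$ put $f=L(w+M\mathbf 1_{\cF})$ and substitute $x=w+M\mathbf 1_{\cF}+h$. Up to a constant, the functional in \eqref{eq:lap} becomes
\[
E_\lambda(h)+\lambda\sum_{p\in\cF}\big(|M+h_p|^\tau-M^\tau\big).
\]
Comparison with $h=0$ and subadditivity show that its minimizers satisfy $\frac12(Lh,h)\leq\lambda|h|_\tau^\tau$. They are thus bounded independently of $M$. Since $\tau<1$, the last sum tends to zero uniformly on bounded sets as $M\to\infty$. Hence all cluster points of the minimizers minimize $E_\lambda$. By Lemmas \ref{lem:gap} and \ref{lem:walls}, if $M$ is large, every minimizer of \eqref{eq:lap} for $\lambda=\lambda_\beta$ has support $\cF\cup S_\beta$.

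One value of $M$ serves all of the finitely many $\beta$. We obtain $2^{n-n_0}$ phases, which is at least $2^{N/1300}$ for large $N$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For every $\tau\in(0,1)$, the global minimizers of $\ell^\tau$ penalized least squares can pass through all possible supports under proportional loading. Closeness of the matrix to the identity does not prevent this, in contrast to the cases $\tau=0$ and $\tau=1$. Exponentially many phases also occur for SCAD and MCP with bounded condition number and, for the power law, in the fracture and Laplacian problems of \cite{GK}. The phases are nested when the matrix is an M-matrix and the load has one sign. If either condition is removed, there is no polynomial bound on their number.

Two questions are left open. The fracture example is optimal up to the constant in the exponent, but it needs slits or a very high contrast, and we do not know whether a material of bounded contrast can behave in the same way. The Laplacian example uses a load with very large entries, and its count is exponential in $N$, whereas the trivial upper bound is $2^{N^2}$. We do not know the true order of the exponent.

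\end{document}
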